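\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cond}{\one^{\top}\V_n^{-1}\one}

\title{How well can we reconstruct the ancestral state\\ when traits evolve by jumps?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Brownian motion, a single number attached to the phylogeny, $\one^{\top}\V^{-1}\one$, determines how accurately the ancestral state can be estimated.
We find its counterpart for L\'evy models of pulsed evolution.
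For every L\'evy process satisfying Feller's condition at all scales, including all stable processes, and for every finite tree, we determine the minimax error up to a factor that does not depend on the tree.
This gives a necessary and sufficient condition for consistency on arbitrary sequences of trees, with no bound on their heights.
The condition agrees with the Brownian one on all sequences exactly when the process has finite variance, and with the big bang condition on nested trees of bounded height.
For heavy tails it contains a logarithmic factor, which accounts for jumps too small to be recognized as outliers.
An example shows that this factor cannot be removed.
\end{abstract}

\section{Introduction}

Related species share much of their history, so a large sample may carry only a bounded amount of information about its common ancestor.
A basic task of phylogenetic theory is to read from the tree how much information there is.

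Under the Brownian motion (BM) model, the maximum likelihood estimator of the ancestral state is consistent exactly when $\cond\to\infty$, where $\V_n$ is the matrix of shared path lengths \citep{ane}.
For discrete traits on nested trees of bounded height, \citet{fan} showed that consistency is governed by the big bang condition.
\citet{ho} proved that these conditions coincide on such trees and also govern the threshold model, and \citet{vu} added several diffusion models.
\citet{ho} also showed that the agreement breaks down when heights are unbounded.
Few exact criteria are available in that regime.
For the weaker goal of beating a random guess, capacity criteria are known for the two-state symmetric model \citep{evans,pemantle} and, on trees of bounded degree, for the four-state Potts model \citep{openai}.

Many quantitative traits appear to change in bursts, and L\'evy processes are the usual models for them \citep{landis13,landis17}.
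\citet{elliot} proposed stable processes for ancestral state reconstruction, and estimated an index of $1.55$ for mammalian body mass.
\citet{bastide} developed exact likelihood computations for the Cauchy process.
These authors assessed the accuracy of reconstruction by simulation.
The processes have infinite variance, so the covariance calculations behind the Brownian theory do not apply, and we know of no analogue of An\'e's criterion for them.

This paper supplies such a criterion for a class that contains BM, all stable processes and the common jump diffusions.
We attach an explicit energy to each weighting of the leaves, and prove that the least energy determines the minimax error on every finite tree, up to a constant factor.
A necessary and sufficient condition for consistency follows, for trees that need not be nested, ultrametric or of bounded height.
It shows how far the unification of \citet{ho} extends within this class: to all models when heights are bounded, and precisely to the models of finite variance when they are not.
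A separate argument shows that An\'e's condition is also exact for compound Poisson and integer-valued models of finite variance, under a mild assumption on the jumps.

\section{Settings}

Let $\tree$ be a finite rooted tree with positive edge lengths $\ell_e$ and arbitrary degrees.
The entry $V_{ij}$ of $\V$ is the length shared by the paths from the root to the leaves $i$ and $j$.
A \emph{weighting} is a probability vector $\theta=(\theta_i)$ on the leaves, and $\theta(e)$ is the total weight of the leaves below the edge $e$.
Since $\theta^{\top}\V\theta=\sum_e\ell_e\theta(e)^2$, Thomson's principle \citep[Chapter 2]{lyons} gives
\begin{equation}\label{eq:thomson}
(\one^{\top}\V^{-1}\one)^{-1}=\min_\theta\sum_e\ell_e\theta(e)^2 .
\end{equation}
Thus $\one^{\top}\V^{-1}\one$ is the conductance between the root and the leaves when the resistances are the edge lengths.
A nested sequence $(\tree_n)$ satisfies the \emph{big bang condition} if, for each $s>0$, the number of leaves of $\tree_n$ truncated at distance $s$ from the root tends to infinity.

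\begin{lemma}[\citet{ho}]\label{lem:ho}
For nested trees of bounded height, the big bang condition holds if and only if $\cond\to\infty$.
\end{lemma}

\paragraph{L\'evy models}
Let $X$ be a non-deterministic real L\'evy process with Gaussian coefficient $\sigma^2$, L\'evy measure $\nu$ and any drift.
The trait equals $\mu$ at the root, and its increments along the edges are independent copies of $X$.
We observe the vector $\Y$ of values at the leaves, whose law is $P_\mu$.
The tree and the law of $X$ are known.
Define the truncated variances
\[
v_0(r)=\sigma^2+\int_{|y|\le r}y^2\,\nu(dy),\qquad
v(r)=\sigma^2+\int\min(y^2,r^2)\,\nu(dy),
\]
and put $\psi(z)=z\,v(z^{-1/2})$.
Up to drift, $\psi(z)$ measures the rate at which $X$ moves a distance $z^{-1/2}$ \citep{pruitt}.

\begin{mydef}[Regular L\'evy model]
The model is regular if there is $\beta\in(0,1]$ such that $v_0(r)\ge\beta v(r)$ for all $r>0$.
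\end{mydef}

This is the stochastic compactness condition of \citet{feller}, imposed at all scales.
It holds for BM with $\beta=1$, and for every $\alpha$-stable process with $\beta=\alpha/2$.
It also holds for the normal inverse Gaussian process, and for BM plus jumps that have finite variance or regularly varying tails of negative index.
No symmetry or smoothness of $\nu$ is required.

\paragraph{Energy of a tree}
Fix a weighting $\theta$ and discard the edges of weight zero.
An edge has \emph{rank} $j\ge0$ if $2^{-j-1}<\theta(e)\le2^{-j}$.
At most one child of an edge has the same rank as that edge.
Hence the edges split into maximal descending paths of constant rank, which we call \emph{runs}.
A run $S$ of rank $j$ has a length $\ell_S$ and a nominal weight $w_S=2^{-j}$.
The leaves below $S$ are those below its first edge.

\begin{mydef}[Energy]
For $z,\ell>0$, let
\[
\kappa(z,\ell)=\ell z\,v\!\left(L/\sqrt z\right),\qquad\text{where}\quad L^2=\log\!\Big(e+\frac1{\ell\psi(z)}\Big).
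\]
The energy of $\theta$ at resolution $\delta>0$ is
\[
\En_\delta(\theta)=\sum_Sw_S\,\kappa(w_S/\delta^2,\ell_S).
\]
We set $\En_\delta(\tree)=\inf_\theta\En_\delta(\theta)$ and $R(\tree)=\inf\{\delta:\En_\delta(\tree)\le1\}$.
\end{mydef}

Under BM, $\En_\delta(\theta)=\sigma^2\delta^{-2}\sum_S\ell_Sw_S^2$, so $R(\tree)^2$ is within a factor $4$ of $\sigma^2/\one^{\top}\V^{-1}\one$.
In general, $\sigma^2$ is replaced by a variance that is truncated at a level depending on the run.
The heuristic reason is as follows.
The data below a run locate the trait there with some standard error $z^{-1/2}$.
A jump of this size has probability about $\varepsilon=\ell\psi(z)$ at most.
It can be recognized as an outlier only if it exceeds about $\sqrt{\log(1/\varepsilon)}$ standard errors, and smaller jumps contribute their full variance.
The same threshold occurs in the contaminated normal model of \citet{huber}.

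In Sections 2 and 3 the model is regular, and $c,C$ denote positive constants that depend only on $\beta$.
Multiplying the trait by $\sqrt z$ preserves $\beta$ and replaces $\psi(\cdot)$ and $\kappa(\cdot,\ell)$ by $\psi(z\,\cdot)$ and $\kappa(z\,\cdot,\ell)$.
We use this rescaling freely.

\begin{lemma}\label{lem:basic}
Let $\lambda\ge1$ and $\varepsilon=\ell\psi(z)$.
\begin{enumerate}
\item[(i)] $v(\lambda r)\le\lambda^2v(r)$ and $\lambda^\beta\psi(z)\le\psi(\lambda z)\le\lambda\psi(z)$.
\item[(ii)] $\varepsilon\le\kappa(z,\ell)\le\varepsilon\log(e+1/\varepsilon)$ and $\frac\beta2\lambda^{\beta/2}\kappa(z,\ell)\le\kappa(\lambda z,\ell)\le\lambda\kappa(z,\ell)$.
\item[(iii)] If $X'$ is an independent copy of $X$ and $M=\sup_{t\le\ell}|X_t-X'_t|$, then $E\min(zM^2,1)\le8\varepsilon$.
\item[(iv)] If $\varepsilon=1$, then $\TV(X_\ell,X_\ell+y)\le C\sqrt z\,|y|$.
\end{enumerate}
\end{lemma}

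\begin{proof}
For almost every $r$ we have $0\le v'(r)=2(v(r)-v_0(r))/r\le2(1-\beta)v(r)/r$.
Integrating gives (i), and (i) gives the first part of (ii).
Let $L_\lambda$ be the value of $L$ at $(\lambda z,\ell)$.
Then $L^2/(1+\log\lambda)\le L_\lambda^2\le L^2$.
This yields the upper bound on $\kappa(\lambda z,\ell)$, and also
\[
\kappa(\lambda z,\ell)=\ell L_\lambda^2\,\psi(\lambda z/L_\lambda^2)\ge\frac{\lambda^\beta}{1+\log\lambda}\,\kappa(z,\ell)\ge\frac\beta2\lambda^{\beta/2}\kappa(z,\ell).
\]

For (iii) and (iv), rescale so that $z=1$.
The process $X-X'$ has a jump larger than $1$ by time $\ell$ with probability at most $2\ell\nu(|y|>1)$.
Without these jumps it is a martingale with variance $2\ell v_0(1)$ at time $\ell$.
Doob's inequality gives (iii).

In (iv) we may remove the jumps larger than $1$ and center, because convolution reduces total variation.
The characteristic function $\phi$ of the remaining variable satisfies $|\phi'(t)|\le|t||\phi(t)|$ and, for $|t|\ge1$,
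\[
-\log|\phi(t)|\ge\tfrac13\ell t^2v_0(1/|t|)\ge\tfrac\beta3\ell\psi(t^2)\ge\tfrac\beta3|t|^{2\beta}.
\]
So $t\phi(t)$ and its derivative have $L^2$ norms at most $C$.
By Plancherel's theorem, the density $p$ satisfies $\int(1+x^2)p'(x)^2dx\le C$.
Hence $\int|p'|\le C$.
\end{proof}

Parts (iii) and (iv) are standard types of estimate; compare \citet{pruitt} and \citet{schilling}.

\section{Necessary and sufficient condition for consistency under L\'evy models}

Define the \emph{minimax error} $R^*(\tree)$ as the infimum of those $\delta$ for which some estimator satisfies $P_\mu(|\hat\mu-\mu|>\delta)\le1/4$ for all $\mu$.

\begin{thm}\label{thm:main}
Consider a regular L\'evy model.
\begin{itemize}
\item For every finite tree, $cR(\tree)\le R^*(\tree)\le CR(\tree)$.
\item For every sequence of finite trees, a consistent estimator of the ancestral state exists if and only if $\En_1(\tree_n)\to0$.
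\end{itemize}
\end{thm}

The proof has two halves.
From any weighting, we build an estimator whose error probability is bounded by the energy (Theorem \ref{thm:suff}).
In the other direction, we use the information in the subtrees to build a weighting of small energy (Theorem \ref{thm:nec}).
The two results are combined at the end of the section.

\subsection{Sufficiency: clipped weighted averages}

\begin{thm}\label{thm:suff}
For every weighting $\theta$ and every $\delta>0$, there is an estimator such that $P_\mu(|\hat\mu-\mu|>\delta)\le C\En_\delta(\theta)$ for all $\mu$.
\end{thm}

\begin{proof}
Rescale so that $\delta=1$.
Write $\En=\En_1(\theta)$, $\varepsilon_S=\ell_S\psi(w_S)$ and $\kappa_S=\kappa(w_S,\ell_S)$.
The runs form a forest, in which the parent of $S$ is the run containing the edge just above $S$.
Let $d$ be the path metric on this forest in which a run and its parent are separated by their difference in rank, with $d=\infty$ between components.
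Distinct runs of equal rank lie above disjoint sets of leaves.
Therefore
\begin{equation}\label{eq:count}
\text{the descendants of $S$ at distance $k$ have total nominal weight at most $2w_S$.}
\end{equation}
In particular, there are at most $2^{k+1}$ of them.
Define
\[
p_S=\sum_{S'}4^{-d(S,S')}\varepsilon_{S'},\qquad
q_S=\sum_{S'\text{ ancestor of }S}2^{-\beta d(S,S')}\varepsilon_{S'},\qquad
L_S^2=\log(e+1/p_S).
\]
Then $\varepsilon_S\le p_S\le4^{d(S,S')}p_{S'}$.
For fixed $S'$, group the runs $S$ by their last common ancestor with $S'$.
By \eqref{eq:count}, $\sum_Sw_S4^{-d(S,S')}\le\sum_{a,k\ge0}2^{a+1}4^{-a-k}w_{S'}\le6w_{S'}$.
Using \eqref{eq:count} for $q_S$ as well, we get
\begin{equation}\label{eq:pq}
\sum_Sw_S(p_S+q_S)\le C\sum_Sw_S\varepsilon_S\le C\En .
\end{equation}

\emph{Step 1: the estimator.}
We define functions of a data vector $\mathbf y$, starting from the leaves.
Let $U_S(\mathbf y)$ be the sum of $T_{S'}(\mathbf y)$ over the children $S'$ of $S$, plus $\theta_iy_i$ if $S$ ends at the leaf $i$.
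Let $m_S$ be a median of $U_S(\Y)$ under $P_0$.
Let $T_S(\mathbf y)$ be the point nearest to $U_S(\mathbf y)$ in the interval
\[
[\,m_S-4L_S\sqrt{w_S},\ m_S+4L_S\sqrt{w_S}\,].
\]
Finally, let $F$ be the sum of $T_S$ over the runs that start at the root.
All these functions are nondecreasing and $\theta_i$-Lipschitz in $y_i$.
Set
\[
\hat\mu=\inf\{x:F(\Y-x\one)\le E_0F\},
\]
and use $Y_1$ when this is infinite.
The estimator commutes with translations, so we may assume $\mu=0$.

\emph{Step 2: the variance of $F$.}
Resample the increments along one run $S$, and let $M_S$ be the largest gap between the old and new paths.
This changes $T_S$, $F$ and the sums $U_{S'}$ at the ancestors $S'$ of $S$ by at most
\[
\Delta_S=\min(w_SM_S,\ 8L_S\sqrt{w_S}).
\]
By Lemma \ref{lem:basic}(i), (iii) and $p_S\ge\varepsilon_S$,
\begin{equation}\label{eq:delta}
E\Delta_S^2\le8w_S^2\ell_S\,v(8L_S/\sqrt{w_S})\le512\,w_S\kappa_S .
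\end{equation}
The Efron--Stein inequality \citep[Theorem 3.1]{boucheron} gives $\var F\le\frac12\sum_SE\Delta_S^2\le256\,\En$.

\emph{Step 3: clipping is rare.}
Let $\eta>0$ be a small absolute constant.
Call $S$ \emph{good} if $p_S\le\eta$ and $\sum w_{S'}\kappa_{S'}\le\eta w_S$, where the sum is over the descendants of $S$.
We claim that a good run satisfies
\begin{equation}\label{eq:clip}
P\big(|U_S-m_S|>3L_S\sqrt{w_S}\big)\le C(p_S+q_S).
\end{equation}
Write $L=L_S$, $w=w_S$ and $t=L/\sqrt w$.
Call a descendant $S'$ \emph{far} if $k=d(S,S')>24$.
Since $L_{S'}^2\le(1+2k)L^2$, a far descendant has
\[
t\Delta_{S'}\le8\sqrt{1+2k}\;2^{-k/2}L^2\le2^{-k/4}L^2 .
\]
Condition on the increments outside the far descendants, and expose the far descendants one at a time.
By Jensen's inequality and symmetrization, the martingale difference at $S'$ has conditional exponential moment at $\pm t$ at most $E\cosh(t\Delta_{S'})$.
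Using $\cosh x\le1+x^2e^{|x|}/2$ and \eqref{eq:delta}, we obtain, for the conditional law,
\[
\log Ee^{\pm t(U_S-EU_S)}\le256L^2\sum_{S'\text{ far}}\frac{w_{S'}}{w}\,\kappa_{S'}\exp(2^{-k/4}L^2).
\]
The terms of the sum with $2^k\ge L^8$ add up to at most $e\eta$.
In the other terms $\varepsilon_{S'}\le L^{16}p_S$, and so $\kappa_{S'}\le L^{18}p_S$, because $x\log(e+1/x)$ is increasing.
By \eqref{eq:count}, these terms add up to at most $2L^{26}p_Se^{L^2/2}$, which tends to zero with $p_S$.
For small $\eta$, the right side is therefore at most $L^2/2$.
By Markov's inequality, resampling all far descendants changes $U_S$ by more than $2L\sqrt w$ with probability at most $2e^{-L^2}\le2p_S$.

The other increments that affect $U_S$ lie on $S$, on boundedly many descendants, and on the path from the root to $S$.
By Lemma \ref{lem:basic}(i), the total length of these paths, multiplied by $\psi(w)$, is at most $C(p_S+q_S)$.
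By Lemma \ref{lem:basic}(iii), resampling them moves no leaf below $S$ by more than $w^{-1/2}$, except with probability $C(p_S+q_S)$.
Such a move changes $U_S$ by at most $\sqrt w$.
Hence an independent copy $U'_S$ satisfies $P(|U_S-U_S'|>3L\sqrt w)\le C(p_S+q_S)$.
The claim follows from $P(|U_S-m_S|>x)\le2P(|U_S-U'_S|>x)$.

\emph{Step 4: conclusion.}
The leaves below runs that are not good have total weight at most $C\En$.
For the first requirement this follows from \eqref{eq:pq}.
For the second, consider the highest runs that violate it, whose sets of descendants are disjoint.

Call $S$ \emph{quiet} if $|U_S(\Y)-m_S|\le3L_S\sqrt{w_S}$.
Let $\Gamma$ be the total weight of the leaves that lie below quiet runs only.
By \eqref{eq:pq} and \eqref{eq:clip}, $E(1-\Gamma)\le C\En$.
Adding $\pm\one$ to $\Y$ changes $U_S$ by at most $w_S\le L_S\sqrt{w_S}$, so a quiet run is not clipped at $\Y$ or at $\Y\pm\one$.
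Monotonicity and induction from the leaves give
\[
F(\Y+\one)\ge F(\Y)+\Gamma,\qquad F(\Y-\one)\le F(\Y)-\Gamma .
\]
With probability at least $1-C\En$, we have $\Gamma\ge1/2$ and $|F(\Y)-E_0F|<1/2$.
On this event, $|\hat\mu|\le1$.
\end{proof}

\subsection{Necessity: loss of information along runs}

Let $R_{\rm sym}(\tree)\ge R(\tree)$ be defined like $R(\tree)$, using only weightings that are invariant under the root-preserving isometries of $\tree$.

\begin{thm}\label{thm:nec}
For all $\mu$ and $\mu'$, we have $\TV(P_\mu,P_{\mu'})\le C|\mu-\mu'|/R_{\rm sym}(\tree)$.
\end{thm}

Throughout this subsection, we add independent $\mathcal N(0,s^2)$ errors to the leaves.
The constants will not depend on $s$, and we let $s\to0$ at the end.

A \emph{point} is an edge together with a position on it, so the top points of sibling edges are distinct.
We also count the root as a point.
For a point $u$, let $\Y_u$ be the vector of observations below $u$, minus the trait value at $u$.
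Its density $f_u$ is a Gaussian mixture.
A prime on such a function denotes differentiation in the direction $\one$.
Put
\[
\rho_u=\frac{f_u'}{f_u},\qquad\zeta_u=\frac{f_u''}{f_u},\qquad I(u)=E\rho_u^2,\qquad K(u)=E\zeta_u^2 .
\]
Here $\rho_u$ and $\zeta_u$ are evaluated at $\Y_u$ unless another argument is shown.
They have mean zero and moments of all orders, being conditional expectations of polynomials in the Gaussian errors.
The number $I(u)>0$ is the Fisher information about the trait at $u$, and $K(u)$ is its second-order analogue \citep[see][]{bobkov}.
We track both through
\[
\Psi(u)=\max\big\{I(u),\sqrt{K(u)/3}\big\}.
\]

A \emph{cut} below $u$ is a set $\Pi$ of points below $u$ that meets each path from $u$ to a leaf exactly once.
For $b\in\Pi$, let $N_b$ be the increment of the trait from $u$ to $b$.
Then $\Y_u=(\Y_b+N_b\one)_{b\in\Pi}$, where the $\Y_b$ are independent of each other and of $N=(N_b)$.
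Let $Q_n$ be the law of $\Y_u$ given $N=n$.
It is a product measure.

\begin{lemma}\label{lem:cut}
With sums over $\Pi$, we have
\begin{gather}
\rho_u=E\Big[\sum_b\rho_b\,\Big|\,\Y_u\Big],\qquad
\zeta_u=E\Big[\sum_b\zeta_b+\sum_{b\ne b'}\rho_b\rho_{b'}\,\Big|\,\Y_u\Big],\label{eq:score}\\
I(u)\le\sum_bI(b),\qquad K(u)\le2\Big(\sum_b\Psi(b)\Big)^2+\sum_b\Psi(b)^2,\qquad\Psi(u)\le\sum_b\Psi(b),\label{eq:sub}\\
\TV(Q_n,Q_{n'})\le\frac12\Big(\sum_bI(b)\Big)^{1/2}\max_b|n_b-n'_b|.\label{eq:shift}
\end{gather}
Moreover, $E\rho_u^4\le\frac94K(u)\le7\Psi(u)^2$.
\end{lemma}

\begin{proof}
Differentiating $f_u(\omega)=E\prod_bf_b(\omega_b-N_b\one)$ gives \eqref{eq:score}.
The variables $\rho_b$ are orthogonal, and so are the variables $\zeta_b$ and $\rho_b\rho_{b'}$, indexed by points and by unordered pairs.
Hence $I(u)\le\sum_b I(b)$ and $K(u)\le\sum_bK(b)+2\sum_{b\ne b'}I(b)I(b')$, which gives \eqref{eq:sub}.
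A shift by $y\one$ moves $\sqrt{f_b}$ by at most $|y|\sqrt{I(b)}/2$ in $L^2$.
The square of this Hellinger distance is subadditive over products, and the distance dominates total variation.
This proves \eqref{eq:shift}.
The last bound is an integration by parts, as in \citet{lions}.
From $\int(\rho_u^3f_u)'=0$ and $\rho_u'=\zeta_u-\rho_u^2$, we get $2E\rho_u^4=3E\rho_u^2\zeta_u$.
Now apply the Cauchy--Schwarz inequality.
\end{proof}

On each edge, $I(x)$ does not increase as $x$ moves toward the root.
Let $\dot I(x)\ge0$ be its rate of decrease, which exists almost everywhere.
Define
\[
J_x(y)=E\big(\rho_x(\Y_x+y\one)-\rho_x(\Y_x)\big)^2 .
\]

\begin{lemma}\label{lem:rate}
For almost every $x$, we have $\dot I(x)\ge\int J_x(y)\,\nu(dy)$.
For almost every $x$ with $\Psi(x)=I(x)$, we also have $\dot I(x)\ge cI(x)\psi(I(x))$.
\end{lemma}

\begin{proof}
We drop $x$ from the notation.
Moving up a distance $t$ adds $X_t\one$ to $\Y$.
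Omitting an independent component of $X_t$ can only leave more information.

First keep only the sum $Z_t$ of the jumps larger than some $\eta>0$, and let $\rho^{(t)}$ be the score of $\Y+Z_t\one$.
This score is a conditional expectation of $\rho(\Y)$, so the loss of information is
\[
E\big(\rho^{(t)}(\Y+Z_t\one)-\rho(\Y)\big)^2\ge te^{-t\nu(|y|>\eta)}\int_{|y|>\eta}E\big(\rho^{(t)}(\Y+y\one)-\rho(\Y)\big)^2\nu(dy).
\]
Since $\rho^{(t)}\to\rho$ pointwise as $t\to0$, Fatou's lemma and the limit $\eta\to0$ give the first claim.

Next, if $\sigma>0$, keep only the Gaussian part.
The new score is a conditional expectation of any convex combination of $\rho(\Y)$ and the score of that part.
This is the argument of \citet{stam}, and it bounds the new information by $I/(1+\sigma^2tI)$.
Thus $\dot I\ge\sigma^2I^2$.

Finally, let $g=\sqrt f$.
Then $\|g'\|_2^2=I/4$, and $g''=g(\zeta/2-\rho^2/4)$ gives $\|g''\|_2\le\sqrt K$.
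By the Cauchy--Schwarz inequality, integration by parts and Taylor's formula,
\begin{align*}
\sqrt{J(y)}&\ge\Big|\int g(\omega)g(\omega+y\one)\big(\rho(\omega+y\one)-\rho(\omega)\big)d\omega\Big|\\
&=4\Big|\int g'(\omega)g(\omega+y\one)\,d\omega\Big|\ \ge\ |y|I-y^2\sqrt{IK}.
\end{align*}
If $\Psi=I$, then $K\le3I^2$, and so $J(y)\ge y^2I^2/4$ for $|y|\le1/(4\sqrt I)$.
The two lower bounds on $\dot I$ now give $\dot I\ge\frac15I^2v_0(1/(4\sqrt I))\ge cI\psi(I)$.
\end{proof}

\paragraph{The weighting}
Send unit weight down from the root.
At each vertex, divide it among the child edges in proportion to the values of $\Psi$ at their top points.
The resulting weighting $\theta$ is invariant under isometries, and it is fixed for the rest of this subsection.
Let $z_0$ be the sum of $\Psi$ over the top points of the edges at the root.
For a point $x$ on an edge $e$, put
\[
\theta(x)=\theta(e),\qquad G(x)=\frac{\Psi(x)}{\theta(x)},\qquad H(x)=\Big(\frac{z_0}{G(x)}\Big)^{\beta/2}.
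\]
The function $G$ takes the same value at the top points of sibling edges.
By \eqref{eq:sub}, it starts at $z_0$ and is nondecreasing along every descending path.
Its growth records the loss of information.

For a leaf $i$, let $H_j(i)$ be the value of $H$ at the top of the first edge of rank at least $j$ on the path to $i$.
Put $H_j(i)=0$ if there is no such edge.
For a run $S$ of rank $j$ with top point $u_S$, define
\[
D_k(S)=\sum_{i\text{ below }S}\theta_i\big(H_j(i)-H_{j+k}(i)\big),\qquad
d_S=\frac1{w_SH(u_S)}\sum_{k\ge1}\frac{D_k(S)}{k^3}>0 .
\]
In the first sum, $H_j(i)=H(u_S)$.
Since $H_j(i)\in[0,1]$ is nonincreasing in $j$, telescoping gives $\sum_SD_k(S)\le k$.
Hence
\begin{equation}\label{eq:budget}
\sum_Sw_SH(u_S)\,d_S\le2 .
\end{equation}
The next two lemmas show that $\kappa(\Psi(u_S),\ell_S)\le Cd_S$ for every run.

In the first lemma we use the following contraction property.
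If any two rows of a Markov kernel are within total variation distance $\gamma$, then
\begin{equation}\label{eq:dob}
\var\big(E[\xi\mid\text{output}]\big)\le\gamma\,\var(\xi)
\end{equation}
for every square-integrable function $\xi$ of the input.
This is the $\chi^2$ case of the fact that the kernel contracts $f$-divergences by the factor $\gamma$ \citep{delmoral}.

\begin{lemma}\label{lem:long}
Every run satisfies $\ell_S\psi(\Psi(u_S))\le C$.
Consequently, $\kappa(\Psi(u_S),\ell_S)\le C$.
\end{lemma}

\begin{proof}
We first find constants $\Lambda\ge1$ and $\eta\in(0,1)$ with the following property.
If $x$ lies below $u$ at distance $\ell=\Lambda/\psi(\Psi(u))$, then
\begin{equation}\label{eq:alt}
\theta(x)<(1-\eta)\theta(u)\qquad\text{or}\qquad G(x)>2G(u).
\end{equation}
Suppose that both fail, and rescale so that $\Psi(u)=1$.
Consider the cut formed by $x$ and the top points of the edges that leave the path from $u$ to $x$.
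We have $\Psi(x)\le2$, and the values of $\Psi$ at the other points of the cut add up to at most $2\eta$.
By \eqref{eq:score}, $\rho_u$ and $\zeta_u$ are within $C\sqrt\eta$ in $L^2$ of $E[\rho_x\mid\Y_u]$ and $E[\zeta_x\mid\Y_u]$.
Let $\xi$ be $\rho_x$ or $\zeta_x$, so that $E\xi^2\le12$.

Write $\Y_u=(\Y_x+N_x\one,\mathbf Z)$, where $\mathbf Z$ lists the leaves that are not below $x$.
The pair $(N_x,\mathbf Z)$ is independent of $\Y_x$.
Let $a\ge1$ and $\mathbf W=\Y_x+aB\one$, where $B$ is independent and has density $\varphi(t)\propto(1-t^2)^4$ on $[-1,1]$.
Moving the derivatives from $f_x$ to $\varphi$ shows that $E[\xi\mid\mathbf W]=E[a^{-k}\varphi^{(k)}(B)/\varphi(B)\mid\mathbf W]$, with $k=1$ or $2$.
Its second moment is at most $Ca^{-2}$.
Given $\mathbf W$, the vector $\Y_x$ lies in the segment $\mathbf W+[-a,a]\one$.
Applying \eqref{eq:dob} conditionally on $\mathbf W$, we get
\[
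E\big(E[\xi\mid\Y_u]^2\big)\le E\big(E[\xi\mid\Y_u,\mathbf W]^2\big)\le Ca^{-2}+12\gamma,
\]
where $\gamma=\sup_{|y|\le2a}\TV\big((N_x,\mathbf Z),(N_x+y,\mathbf Z)\big)$.

Compare the conditional laws of $\mathbf Z$ given two independent copies of the increments from $u$ to $x$.
By the bound \eqref{eq:shift} for these product laws and Lemma \ref{lem:basic}(iii), the law of $(N_x,\mathbf Z)$ is within total variation distance $(8\ell\psi(\eta))^{1/2}\le(8\Lambda\eta^\beta)^{1/2}$ of the product of its marginals.
The solution of $\ell\psi(z)=1$ satisfies $z\le1/\Lambda$.
So Lemma \ref{lem:basic}(iv) gives
\[
\gamma\le Ca\Lambda^{-1/2}+C(\Lambda\eta^\beta)^{1/2}.
\]
Choose $a$ large, then $\Lambda$ large, then $\eta$ small.
We obtain $I(u)<1$ and $K(u)<1$, contradicting $\Psi(u)=1$.
This proves \eqref{eq:alt}.

Now start at $u_0=u_S$.
For as long as possible, let $u_{i+1}$ be a point of $S$ at distance $\Lambda/\psi(\Psi(u_i))$ below $u_i$.
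The weight varies by less than a factor $2$ on $S$, so the first alternative in \eqref{eq:alt} occurs at most $1/\eta$ times.
Therefore $\Psi(u_i)\ge2^{i-1-1/\eta}\Psi(u_S)$.
By Lemma \ref{lem:basic}(i), $\ell_S\le\sum_i\Lambda/\psi(\Psi(u_i))\le C/\psi(\Psi(u_S))$.
\end{proof}

The logarithm in the energy comes from the next lemma.
If little information is lost near $S$, then the data below $S$ are close to a product of many weakly informative parts.
Their score is then almost linear over many standard errors, and jumps in that range cost their full variance.

\begin{lemma}\label{lem:small}
There is $d_0>0$, depending only on $\beta$, such that $\kappa(\Psi(u_S),\ell_S)\le Cd_S$ whenever $d_S\le d_0$.
\end{lemma}

\begin{proof}
Let $S$ have rank $j$.
Write $u=u_S$ and $d=d_S$, and rescale so that $\Psi(u)=1$.
Let $m=2^k$ be the largest power of two with $m^{10}\le1/d$.
By the choice of $d_0$, we may assume that $m$ is as large as needed.
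All edges considered in this proof lie below $u$, with the edges of $S$ included.

\emph{Step 1: the edges of large weight are short.}
Let $e$ have rank at most $j+k$, so that $\theta(e)>w_S/(2m)$.
Let $H^*$ be the value of $H$ at the top of its children, or $0$ if $e$ ends at a leaf.
Then $D_{k+1}(S)\ge\theta(e)(H(u)-H^*)$, and so
\[
1-H^*/H(u)\le2m(k+1)^3d\le m^{-8}.
\]
Thus no such edge ends at a leaf.
At every point $x$ of these edges, and at the top points of their children,
\begin{equation}\label{eq:flat}
\theta(x)G(u)\le\Psi(x)\le(1+m^{-7})\,\theta(x)G(u).
\end{equation}

Call the set of edges of rank less than $j+k$ the \emph{core}.
For $x$ in the core, apply \eqref{eq:sub} to the top points of the first edges of rank at least $j+k+1$ below $x$.
Each has weight less than $\theta(x)/2$, so $K(x)\le\frac52(1+m^{-7})^2\Psi(x)^2<3\Psi(x)^2$.
Hence $\Psi=I$ throughout the core, where also $I\ge1/m$.

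By Lemma \ref{lem:rate}, $\log G$ grows at rate at least $c\psi(1/m)\ge c\psi(1)/m$ along the core.
By \eqref{eq:flat}, a descending path in the core has length at most $Cm^{-6}/\psi(1)$.
Core edges have weight greater than $w_S/m$, so the core is a union of at most $m$ such paths.

\emph{Step 2: approximation by a product measure.}
Fix $x\in S$.
Let $P$ be the law of $\Y_x$, and write $\rho=\rho_x$.
Let $\Pi$ consist of the top points of the first edges of rank at least $j+k$ below $x$.
By \eqref{eq:flat},
\[
\frac12\le I(x)\le\sum_bI(b)\le\sum_b\Psi(b)\le I(x)+m^{-7}\le2,\qquad\sum_b\Psi(b)^2\le\frac Cm .
\]
Let $N'$ be an independent copy of $N$.
Step 1 and Lemma \ref{lem:basic}(iii) give $E\min(1,\max_b|N_b-N_b'|^2)\le Cm^{-5}$.
So $E\,\TV(Q_N,P)\le Cm^{-5/2}$ by \eqref{eq:shift}.
Also, by \eqref{eq:score},
\[
E\Big(\rho-\sum_b\rho_b\Big)^2=\sum_bI(b)-I(x)\le m^{-7}.
\]
Markov's inequality provides a value $n$ for which $Q=Q_n$ and $\xi(\omega)=\sum_b\rho_b(\omega_b-n_b\one)$ satisfy
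\begin{equation}\label{eq:product}
\TV(Q,P)\le Cm^{-5/2},\qquad E_Q(\rho-\xi)^2\le Cm^{-7}.
\end{equation}

\emph{Step 3: the score after a shift.}
Let $\chi_b$ be $\rho_b$ clipped to $[-a,a]$, where $a=m^{-1/4}$.
Put
\[
T(\omega)=\sum_b\big(\chi_b(\omega_b-n_b\one)-E\chi_b(\Y_b)\big).
\]
Both $E(\rho_b-\chi_b)^2$ and $I(b)-E\rho_b\chi_b$ lie between $0$ and $E\rho_b^4/a^2\le7\Psi(b)^2/a^2$.
Hence $E_Q(\xi-T)^2\le Cm^{-1/2}$, and the set $A=\{|\rho-T|>1\}$ has $Q(A)\le Cm^{-1/2}$.

Let $100\le|y|\le y_m:=\frac18\sqrt{\log m}$, and let $Q^y$ be the translate of $Q$ by $y\one$.
The function $t\mapsto E\chi_b(\Y_b+t\one)$ has derivative $-E\rho_b\chi_b$ at zero.
Its second derivative is bounded by $a\int|f_b''|\le2a\Psi(b)$.
The function $h(t)=E\chi_b(\Y_b+t\one)^2$ satisfies $|h'|\le a\sqrt{hI(b)}$, so $h(y)\le I(b)(1+a|y|/2)^2$.
For large $m$, summing over $b$ gives
\begin{equation}\label{eq:moments}
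|E_{Q^y}T|\ge0.4|y|,\qquad\var_{Q^y}T\le4 .
\end{equation}

We next show that $A$ remains unlikely after the shift.
Write $dQ^y/dQ=\prod_br_b$, with one factor for each point of the cut.
The $L^4$ norm of $(f_b^{1/4})'$ is $(E\rho_b^4)^{1/4}/4$.
Therefore
\[
Q^y(r_b>16)\le16\,E_Q(r_b^{1/4}-1)^4\le y^4E\rho_b^4/16\le y^4\Psi(b)^2 .
\]
From $r_b^2=(r_b-1)^2+2r_b-1$, we also get
\[
E_Q\big[r_b^2;\,r_b\le16\big]\le1+25\,E_Q(\sqrt{r_b}-1)^2\le1+\tfrac{25}4y^2I(b).
\]
Independence and the Cauchy--Schwarz inequality yield
\[
Q^y(A)\le Cy^4/m+e^{7y^2}Q(A)^{1/2}\le Cm^{-1/8}.
\]
Combining this with \eqref{eq:product}, \eqref{eq:moments} and Chebyshev's inequality, we find that $|\rho(\Y_x+y\one)|\ge|y|/4$ with probability at least $0.9$.
Since $I(x)\le2$, we have $|\rho(\Y_x)|\le|y|/8$ with probability at least $0.9$.
Consequently,
\[
J_x(y)\ge y^2/128\qquad\text{for }100\le|y|\le y_m .
\]

\emph{Step 4: integration along the run.}
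The second part of Lemma \ref{lem:rate} gives $\dot I(x)\ge c\,v(1)\ge c\,v_0(100)$.
The first part and Step 3 account for the jumps between $100$ and $y_m$.
By regularity and Lemma \ref{lem:basic}(i), for almost every $x\in S$,
\[
\dot I(x)\ge c\,v_0(y_m)\ge c\,v\big(\sqrt{\log(1/d)}\big).
\]
Let $u'$ be the bottom point of $S$.
We have $D_1(S)\ge\frac12w_S(H(u)-H(u'))$.
So $1-H(u')/H(u)\le2d$, and $\log(G(u')/G(u))\le Cd$.
As $\Psi=I\le2$ on $S$, integration gives
\[
\ell_S\,v\big(\sqrt{\log(1/d)}\big)\le Cd .
\]
Put $\varepsilon=\ell_S\psi(1)$.
If $\varepsilon\ge d^2$, then $\log(e+1/\varepsilon)\le3\log(1/d)$, and the last display gives $\kappa(1,\ell_S)\le Cd$.
If $\varepsilon<d^2$, then $\kappa(1,\ell_S)\le d^2\log(e+d^{-2})\le Cd$ by Lemma \ref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Lemmas \ref{lem:long} and \ref{lem:small} give $\kappa(\Psi(u_S),\ell_S)\le Cd_S$ for all runs.
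Since $\Psi(u_S)\le G(u_S)w_S\le2\Psi(u_S)$, Lemma \ref{lem:basic}(ii) gives
\[
\kappa(z_0w_S,\ell_S)\le CH(u_S)\,\kappa(G(u_S)w_S,\ell_S)\le CH(u_S)\,d_S .
\]
By \eqref{eq:budget}, $\En_\delta(\theta)\le C$ for $\delta=z_0^{-1/2}$.
Another use of Lemma \ref{lem:basic}(ii) shows that $R_{\rm sym}(\tree)\le Cz_0^{-1/2}$.
Apply \eqref{eq:shift} to the top points of the edges at the root.
The laws of the observations at $\mu$ and $\mu'$ are then within total variation distance
\[
\tfrac12|\mu-\mu'|\sqrt{z_0}\le C|\mu-\mu'|/R_{\rm sym}(\tree).
\]
Total variation is lower semicontinuous under weak convergence, so the bound persists as $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:basic}(ii),
\begin{equation}\label{eq:decay}
\En_\delta(\tree)\le C(R(\tree)/\delta)^\beta\qquad\text{for }\delta\ge2R(\tree).
\end{equation}
So Theorem \ref{thm:suff} gives $R^*\le CR$.
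If an estimator is within $\delta$ of $\mu$ with probability at least $3/4$ for all $\mu$, then $\TV(P_0,P_{3\delta})\ge1/2$.
Theorem \ref{thm:nec} therefore gives $R^*\ge cR_{\rm sym}\ge cR$.

For $\delta\le1$ we have $\En_\delta\le\delta^{-2}\En_1$.
Together with \eqref{eq:decay}, this shows that $\En_1(\tree_n)\to0$ if and only if $R(\tree_n)\to0$.
In that case, Theorem \ref{thm:suff} with $\delta=R(\tree_n)^{1/2}$ provides a consistent estimator.
Conversely, consistency forces $\TV(P_0,P_\delta)\to1$ for every $\delta>0$.
By Theorem \ref{thm:nec}, $\limsup_nR(\tree_n)\le C\delta$ for every $\delta>0$.
\end{proof}

\begin{remark}\label{rem:sym}
The proof shows that $R$, $R_{\rm sym}$ and $R^*$ agree up to constant factors.
On a symmetric tree, it is enough to evaluate the energy at symmetric weightings.
\end{remark}

\section{Comparison with the Brownian condition}

\subsection{Finite variance and bounded heights}

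\begin{cor}\label{cor:compare}
Consider a regular L\'evy model.
\begin{enumerate}
\item[(i)] The condition $\cond\to\infty$ is necessary for the existence of a consistent estimator.
\item[(ii)] It is sufficient for all sequences of trees if and only if $X$ has finite variance.
\item[(iii)] It is sufficient whenever the heights are bounded. For nested trees of bounded height, the big bang condition is therefore necessary and sufficient.
\end{enumerate}
\end{cor}

\begin{proof}
The definition of the energy gives
\[
v(1)\sum_e\ell_e\theta(e)^2\le\En_1(\theta)\le4v(\infty)\sum_e\ell_e\theta(e)^2 .
\]
With \eqref{eq:thomson}, this proves (i) and the ``if'' part of (ii).

Suppose that $v(\infty)=\infty$, and define $z(\ell)$ by $\ell\psi(z(\ell))=1$.
Then $\ell z(\ell)=1/v(z(\ell)^{-1/2})\to0$ as $\ell\to\infty$.
We can thus choose lengths with $\sum_i1/\ell_i=\infty$ and $\sum_iz(\ell_i)\le1/2$.
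The nested stars with these edge lengths have $\cond\to\infty$.
For any weighting, the edges with $\theta_i>z(\ell_i)$ carry at least half of the weight, and each is a run with $\kappa(w_S,\ell_S)\ge1$.
Hence $\En_1(\tree_n)\ge1/2$, which completes (ii).

For (iii), let the heights be at most $h$ and let $\theta$ attain \eqref{eq:thomson}.
The runs of rank $j$ have total nominal weight at most $2$, and satisfy $\ell_S\psi(w_S)\le h\psi(1)2^{-\beta j}$.
By Lemma \ref{lem:basic}(ii), their contribution to $\En_1(\theta)$ is bounded by a summable sequence in $j$, uniformly in $n$.
For fixed $j$, the contribution tends to zero, because $\ell_S\le4^{j+1}/\cond$.
So $\En_1(\tree_n)\to0$.
The last assertion follows from Lemma \ref{lem:ho}.
\end{proof}

Compound Poisson processes, the variance gamma process and integer-valued random walks fail to be regular at small scales.
When their variance is finite, the Brownian condition is still the right one.

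\begin{thm}\label{thm:finite}
Suppose that $\nu$ has an atom or a nonzero absolutely continuous part.
The model need not be regular.
Then $\cond\to\infty$ is necessary for the existence of a consistent estimator.
If $X$ has finite variance, it is also sufficient.
\end{thm}

\begin{proof}
With finite variance, subtract the known drift and average the leaves with the weighting that attains \eqref{eq:thomson}.
This estimator is unbiased and has variance $v(\infty)/\cond$.

For necessity, we extract fair bits from the jumps, in the spirit of \citet{mineka}.
There are $a\ne0$ and a finite nonzero measure $\pi$ such that $\pi+\pi(\cdot-a)\le\nu$ away from zero.
If $\nu$ has an atom at $a$, take the mass $\nu(\{a\})$ at zero.
If $\nu$ dominates a nonzero integrable density $h$, take the density $\frac12\min\{h(y),h(y+a)\}$ with $a$ small.
So $X$ has an independent component with jumps $y+aB$ at rate $\lambda=2\pi(\mathbb R)$, where $B\in\{0,1\}$ is a fair bit independent of $y$.
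Reveal all the randomness except these bits.
Let $\mathcal A(u)$ be the Hellinger affinity $\int\sqrt{dP\,dP'}$ between the laws of the enlarged data below $u$ when the trait at $u$ is $0$ and when it is $a$.
These affinities multiply at branch points.

Suppose that adding one bit raises the affinity from $A$ to $A+\Delta$.
We claim that
\begin{equation}\label{eq:bit}
\Delta\ge(1-A)^2/6 .
\end{equation}
Let $f_0,f_1,f_2$ be the densities of the data at the shifts $0,a,2a$, before the bit is added, with respect to a common measure.
Put
\[
p=\sqrt{(f_0+f_1)(f_1+f_2)},\quad q=\sqrt{f_0f_1}+\sqrt{f_1f_2},\quad b=f_1-\sqrt{f_0f_2},\quad m=f_0+2f_1+f_2 .
\]
Then $A+\Delta=\frac12\int p$, and $A=\frac12\int q$ by translation invariance.
Since $p^2-q^2=b^2$ and $p+q\le m$, we have $\Delta\ge\frac12\int b^2/m\ge\frac18(\int|b|)^2$.
On the other hand, $(f_0-f_2)^2=4(f_1^2-f_0f_2)+m(f_0+f_2-2f_1)$, so
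\[
2(1-A-\Delta)\le\frac12\int\frac{(f_0-f_2)^2}m=2\int\frac{b\,(f_1+\sqrt{f_0f_2})}m\le\int|b| .
\]
Thus $1-A\le\Delta+\sqrt{2\Delta}\le\sqrt{6\Delta}$, proving \eqref{eq:bit}.

The number of bits on an edge is Poisson and has been revealed.
By \eqref{eq:bit} and Jensen's inequality, $\mathcal A$ increases at rate at least $\frac\lambda6(1-\mathcal A)^2$ as we move up an edge.
Let $\mathcal B=-\log\mathcal A$.
Since $(1-\mathcal A)^2/\mathcal A=4\sinh^2(\mathcal B/2)\ge\mathcal B^2$, the quantity $1/\mathcal B$ increases by at least $\lambda\ell_e/6$ across $e$.
At branch points, $\mathcal B$ adds.
Comparison with the series and parallel laws gives $\mathcal B\le\frac6\lambda\cond$ at the root.
Revealing data cannot increase the affinity, so
\[
\TV(P_0,P_a)^2\le1-\exp\big(-\tfrac{12}\lambda\,\cond\big).
\]
Consistency therefore requires $\cond\to\infty$.
\end{proof}

\subsection{Stable models and unbounded heights}

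For an $\alpha$-stable process with $0<\alpha\le2$, choose units so that $v(r)=r^{2-\alpha}$.
The energy becomes
\[
\En_\delta(\theta)=\sum_Sw_S\,\Phi\big(\delta^{-\alpha}\ell_Sw_S^{\alpha/2}\big),\qquad
\Phi(x)=x\,\big(\log(e+1/x)\big)^{1-\alpha/2}.
\]
By Theorem \ref{thm:main}, the ancestral state can be consistently estimated if and only if there are weightings of $\tree_n$ with $\sum_Sw_S\Phi(\ell_Sw_S^{\alpha/2})\to0$.
The case $\alpha=2$ is An\'e's condition, and $\alpha=1$ covers the Cauchy model.

One might expect a simpler answer.
The Fisher information in one lineage of length $\ell$ is proportional to $\ell^{-2/\alpha}$, and information adds across the edges of a star.
The series--parallel rule built from these two facts gives the $L^{1+\alpha/2}$ capacity of \citet{pemantle}, with resistances $\ell_e^{2/\alpha}$:
\[
\mathrm{cap}(\tree)=\Big(\min_\theta\max_i\sum_{e\text{ above }i}\ell_e\theta(e)^{\alpha/2}\Big)^{-2/\alpha}.
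\]
This suggests a minimax error of order $\mathrm{cap}(\tree)^{-1/2}$.
The following counter-example shows that the suggestion is wrong for every $\alpha<2$.

\begin{cor}\label{cor:binary}
Let $\tree$ be the complete binary tree with $m\ge2$ generations, in which the $2^j$ edges of generation $j$ have length $2^{j\alpha/2}$.
Then $\mathrm{cap}(\tree)^{-1/2}=m^{1/\alpha}$.
Under the $\alpha$-stable model, however,
\[
R^*(\tree)\asymp m^{1/\alpha}(\log m)^{1/\alpha-1/2},
\]
with constants that depend only on $\alpha$.
\end{cor}

\begin{proof}
Under the uniform weighting, the sum in the definition of the capacity equals $m$ on every path.
Under any weighting, it is at least $m$ on a path that always follows a heaviest child.
This gives the capacity.
The uniform weighting is the only symmetric one, and under it each edge is a run.
Its energy is $m\Phi(\delta^{-\alpha})$, which equals $1$ when $\delta^\alpha\asymp m(\log m)^{1-\alpha/2}$.
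Now apply Remark \ref{rem:sym}.
\end{proof}

\section{Conclusion and Discussion}

For regular L\'evy models, one energy determines the attainable accuracy of ancestral state reconstruction on every tree.
It recovers An\'e's condition for finite variance and the big bang condition for nested trees of bounded height.
With heavy tails and unbounded heights, it gives a strictly stronger requirement.
For stable models, the nonlinear capacity suggested by paths and stars overstates the information in the data by an unbounded factor.

Several questions remain.
We have assumed that the tree and the process are known, and our estimator uses both to set its clipping levels.
The energy involves a minimization over weightings, and we have not given an efficient algorithm for it on a general tree.
For processes of infinite variance that are not regular, we have at most the necessary condition in Theorem \ref{thm:finite}.
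Finally, our arguments rely on translation invariance on the line.
They do not address finite-state models on trees of unbounded height.

\begin{thebibliography}{99}

\bibitem[An\'e(2008)]{ane}
An\'e, C. (2008). Analysis of comparative data with hierarchical autocorrelation. \emph{Annals of Applied Statistics} 2, 1078--1102.

\bibitem[Bastide and Didier(2023)]{bastide}
Bastide, P. and G. Didier (2023). The Cauchy process on phylogenies: a tractable model for pulsed evolution. \emph{Systematic Biology} 72. doi:10.1093/sysbio/syad053.

\bibitem[Bobkov(2024)]{bobkov}
Bobkov, S. G. (2024). Fisher-type information involving higher order derivatives. Preprint.

\bibitem[Boucheron et~al.(2013)]{boucheron}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Del Moral et~al.(2003)]{delmoral}
Del Moral, P., M. Ledoux, and L. Miclo (2003). On contraction properties of Markov kernels. \emph{Probability Theory and Related Fields} 126, 395--420.

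\bibitem[Elliot and Mooers(2014)]{elliot}
Elliot, M. G. and A. {\O}. Mooers (2014). Inferring ancestral states without assuming neutrality or gradualism using a stable model of continuous character evolution. \emph{BMC Evolutionary Biology} 14, 226. arXiv:1302.5104.

\bibitem[Evans et~al.(2000)]{evans}
Evans, W., C. Kenyon, Y. Peres, and L. J. Schulman (2000). Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability} 10, 410--433.

\bibitem[Fan and Roch(2018)]{fan}
Fan, W.-T. L. and S. Roch (2018). Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees. \emph{Electronic Journal of Probability} 23.

\bibitem[Feller(1967)]{feller}
Feller, W. (1967). On regular variation and local limit theorems. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Volume 2, 373--388.

\bibitem[Ho and Dinh(2022)]{ho}
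Ho, L. S. T. and V. Dinh (2022). When can we reconstruct the ancestral state? A unified theory. \emph{Theoretical Population Biology} 148, 22--27. arXiv:2111.07445.

\bibitem[Huber(1964)]{huber}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Landis and Schraiber(2017)]{landis17}
Landis, M. J. and J. G. Schraiber (2017). Pulsed evolution shaped modern vertebrate body sizes. \emph{Proceedings of the National Academy of Sciences} 114, 13224--13229.

\bibitem[Landis et~al.(2013)]{landis13}
Landis, M. J., J. G. Schraiber, and M. Liang (2013). Phylogenetic analysis using L\'evy processes: finding jumps in the evolution of continuous traits. \emph{Systematic Biology} 62, 193--204.

\bibitem[Lions and Villani(1995)]{lions}
Lions, P.-L. and C. Villani (1995). R\'egularit\'e optimale de racines carr\'ees. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 321, 1537--1541.

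\bibitem[Lyons and Peres(2016)]{lyons}
Lyons, R. and Y. Peres (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem[Mineka(1973)]{mineka}
Mineka, J. (1973). A criterion for tail events for sums of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 25, 163--170.

\bibitem[OpenAI(2026)]{openai}
OpenAI (2026). A capacity criterion for four-state Potts reconstruction on trees. Preprint, github.com/openai/math.

\bibitem[Pemantle and Peres(2010)]{pemantle}
Pemantle, R. and Y. Peres (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Annals of Probability} 38, 184--206.

\bibitem[Pruitt(1981)]{pruitt}
Pruitt, W. E. (1981). The growth of random walks and L\'evy processes. \emph{Annals of Probability} 9, 948--956.

\bibitem[Schilling et~al.(2012)]{schilling}
Schilling, R. L., P. Sztonyk, and J. Wang (2012). Coupling property and gradient estimates of L\'evy processes via the symbol. \emph{Bernoulli} 18, 1128--1149.

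\bibitem[Stam(1959)]{stam}
Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.

\bibitem[Vu et~al.(2022)]{vu}
Vu, N. L., T. P. Nguyen, B. T. Nguyen, V. Dinh, and L. S. T. Ho (2022). When can we reconstruct the ancestral state? Beyond Brownian motion. arXiv:2207.12897.

\end{thebibliography}

\end{document}
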